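\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\Cl}{\mathcal C}
\newcommand{\e}{\varepsilon}
\newcommand{\sN}{\mathsf N}
\newcommand{\sR}{\mathsf R}
\newcommand{\dd}{\,\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Sharp compactness theorems for functions on Poisson point clouds}
\author{Claude}
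\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study functions on a Poisson point cloud in dimension $d\ge2$ whose non-local $p$-Dirichlet energy is bounded on a neighbourhood of a cube. For every vanishing interaction range whose mean degree stays above, and away from, the percolation threshold, we give a necessary and sufficient condition for compactness on the infinite cluster. The condition applies to Orlicz functions that grow at least like the $p$-th power and are subcritical for the Sobolev embedding. It follows from matching upper and lower bounds, which also hold across the connectivity threshold. For monotone diverging mean degree we give an integral test for almost sure $L^p$ compactness on the whole cloud.
\end{abstract}

\maketitle

\section{Introduction}
This paper determines how much compactness a bound on the non-local $p$-Dirichlet energy provides for functions on a Poisson point cloud. The main result (Theorem \ref{thm:main}) is an exact criterion, which covers the short, intermediate and long interaction ranges at once. Compactness statements of this kind are the first step in the study of continuum limits of discrete energies, both in models of random media and in graph-based learning (see for instance \cite{BC,BP,GTS,ST}).

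Let $\eta$ be a Poisson point process of intensity $\gamma$ in $\R^d$, $d\ge2$, and let $\eta_\e=\e\eta$. For $1\le p<\infty$ and an interaction range $s>0$, the energy of $u:\eta_\e\to\R$ on a set $A$ is
\begin{equation}\label{eq:energy}
\F_{\e,s}(u;A):=\frac{\e^{2d}}{s^{d+p}}\sum_{x\in\eta_\e\cap A}\ \sum_{y\in\eta_\e,\ |x-y|\le s}|u(x)-u(y)|^p .
\end{equation}
Its behaviour depends on the two numbers
\[
m:=\gamma\omega_d\,(s/\e)^d,\qquad L:=\log(\e^{-d}),
\]
where $\omega_d$ is the volume of the unit ball. The first is the mean degree of the graph that joins points at distance at most $s$. When the limit exists we write $\beta:=\lim s/(\e L^{1/d})$. The connectivity threshold $m\sim L$ corresponds to $\beta_c:=(\gamma\omega_d)^{-1/d}$.

Our starting point is a theorem of Caroccia \cite[Theorem 2.3]{Car} for the intermediate regime $0<\beta<\infty$. It states that a family with bounded energy and bounded $L^p$ norm has a subsequence that converges in $L^q$, for every $q<p$, on the union of the regular Voronoi cells. For long ranges, compactness in the $TL^p$ topologies goes back to Garc\'ia Trillos and Slep\v cev \cite{GTS} and to Slep\v cev and Thorpe \cite{ST}. The closest recent work is by Mercer and van Gennip \cite{MvG}. They prove compactness with exponents above $p$, and they show that for $p<d$ and $p\le q\le p^*=dp/(d-p)$ a uniform Sobolev inequality on $n$ points holds if and only if $s\,n^{1/p-1/q}$ is bounded. They allow general kernels and Lipschitz domains, which we do not. On the other hand they need $s$ to dominate a multiple of the $\infty$-Wasserstein distance between the cloud and its limit, and their graphs are connected. For bounded $m$, coarse-grained compactness in the plane is proved in \cite{BC,BP}, and Armstrong and Venkatraman \cite{AV}, following \cite{AD}, obtain large-scale Poincar\'e and Sobolev inequalities on the supercritical cluster in all dimensions. Kiwi, Martinez and Mitsche \cite{KMM} prove an isoperimetric inequality for large connected sets at all supercritical radii, and deduce the order of the spectral gap. These results on sparse graphs do not identify the exact effect of the worst local defects of the cloud. It is this effect that decides the optimal topology.

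We compute it. We define an explicit height $h$ and an explicit mass $\nu$, see \eqref{eq:hnu}, and prove the following (Theorem \ref{thm:quant}). On the infinite cluster, a function of unit energy is the sum of a discretized Sobolev function and of a remainder whose $L^\infty$ and $L^p$ norms are at most those of a bump of height $h$ and mass $\nu$. Moreover such a bump with bounded energy exists. Both statements hold up to constant factors, with no logarithmic loss, for all $m\ge m_0$, where $m_0$ is any number above the percolation threshold. Hence, for an admissible Orlicz function $\Phi$, compactness in $L^\Phi$ holds if and only if $\nu\,\Phi(\lambda h)\to0$ for every $\lambda>0$.

In the regime of \cite{Car} and for $p<d$, this gives compactness on the infinite cluster in $L^q$ exactly for $q<p^*$. It also gives the exact logarithmic correction at $q=p^*$, which jumps at $\beta_c$ (Corollary \ref{cor}). On the whole cloud, the restriction $q<p$ can be removed when $\beta>\beta_c$ and cannot when $\beta<\beta_c$. For monotone $m$ an integral test settles the borderline (Theorem \ref{thm:whole}).

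Here is the heuristic meaning of the scales. The unit cube contains about $e^L$ points, so a local configuration occurs somewhere if its probability exceeds $e^{-L}$. If $m>L$, the worst configuration is a point of minimal degree. If $m$ is slightly below $L$, it is a tight group of points attached by a single edge. If $m\ll L$, it is a region with about $m(L/m)^{d/(d-1)}$ points, surrounded by an empty layer and attached by a path of about $L/m$ edges. Most of the work consists in showing that nothing worse occurs.

Section \ref{sec:prel} contains the notation and the statements. In Section \ref{sec:geo} we study the geometry of the cloud. We combine block renormalization \cite{PP} with contour arguments in the spirit of \cite{AP,BM,MR,KMM}, we find the edge expansion of bounded sets near and above the connectivity threshold, and we construct the bumps. In Section \ref{sec:proof} we derive two local Poincar\'e inequalities and prove the theorems. As in \cite{Car}, we pass to the continuum through averages on good boxes. A splitting into a Sobolev part and a remainder is also the basis of \cite{AV,MvG}.

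\section{Preliminaries and main results}\label{sec:prel}
\subsection{General notation}
We denote by $Q_r$ the closed cube of side $r$ centred at the origin, and $Q:=Q_1$. Throughout, $A$ is an open set containing $Q$. We write $B_r(x)$ for the open ball, $|E|$ for Lebesgue measure, $\#S$ for cardinality, and $d':=d/(d-1)$. The positive constants $c,C$ are deterministic, do not depend on $\e$ or $s$, and may change between occurrences. We write $a\asymp b$ if $ca\le b\le Ca$.

\subsection{Poisson point process}
We identify a point process with its support. From \cite{LP} we use the spatial ergodic theorem, the Harris inequality (increasing events are positively correlated), and the following formulas for a Poisson process $X$ of intensity $\lambda$ and non-negative $f,F$:
\begin{gather*}
\EE\, e^{-\sum_{y\in X}f(y)}=e^{-\lambda\int(1-e^{-f})},\\
\EE\sum_{x_1,\dots,x_n\in X\text{ distinct}}F\big(x_1,\dots,x_n,X\setminus\{x_1,\dots,x_n\}\big)=\lambda^n\int\EE F(x_1,\dots,x_n,X)\dd x .
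\end{gather*}
The second one is the Mecke formula.

Two points of $\eta_\e$ are joined by an edge if their distance is at most $s$. The connected components are called \emph{clusters}, and $\Cl=\Cl_{\e,s}$ is the union of the infinite ones. The percolation threshold $m_c\in[1,\infty)$ is the infimum of those $m$ for which $\Cl\neq\emptyset$ almost surely \cite{Pen}.

\subsection{$p$-Dirichlet energy}
Let $\En(u;A)$ be the double sum in \eqref{eq:energy}. Functions defined on $\Cl$ are extended by zero to the finite clusters, which costs no energy. Set
\[
\Lambda:=\max\Big\{1,\frac Lm\Big\},\qquad t:=m-L,\qquad \sigma:=\log\Big(e+\frac m{1+|t|}\Big),\qquad \phi:=1+\frac{|t|}\sigma .
\]
The number of points and the resistance of the worst defect will be
\[
(\sN,\sR):=\begin{cases}(1,\ 1/\phi)&\text{if }m\ge L,\\[2pt] \big(\phi\,\Lambda^{1/(d-1)},\ \Lambda^{p-1}\big)&\text{if }m<L,\end{cases}
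\]
and we define
\begin{equation}\label{eq:hnu}
\nu:=\e^d\,\sN,\qquad h:=\big(m\,\sR\,s^p\e^{-d}\big)^{1/p}.
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:scaling}
\F_{\e,s}\asymp s^{d-p}m^{-2}\En,\qquad h^p\F_{\e,s}\asymp\sR\,\En .
\end{equation}

We record some elementary properties, for $m,L\ge1$. The numbers $\phi,\sN,\sR$ change by bounded factors when $m$ and $L$ change by at most $1$. If $|t|\le C\log m$ then $\phi\asymp1$. If $|t|\ge c\max\{m,L\}$ then $\phi\asymp\max\{m,L\}=m\Lambda$. In particular $\sN\asymp m\Lambda^{d'}$ when $m\le(1-c)L$. Finally, the increasing function $g(k):=k\log(e+m/k)$ satisfies
\begin{equation}\label{eq:g}
\tfrac12(|t|+\log m)\le g(\phi)\le2\big(|t|+\log(e+m)\big),\qquad g(Kk)\ge\frac{K\,g(k)}{1+\log K}\quad(K\ge1).
\end{equation}
For the first statement, note that $\sigma\le\log(e+m/\phi)\le2\sigma$ and $\phi\sigma=\sigma+|t|\ge\log m$.

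\subsection{Main results}
We call $\Phi:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is continuous, $\Phi(\tau)/\tau^p$ is positive and non-decreasing on $(0,\infty)$, and, as $\tau\to\infty$,
\[
\Phi(\tau)=o(\tau^{p^*})\quad\text{if }p<d,\qquad\qquad \log\Phi(\tau)=o(\tau^{d'})\quad\text{if }p=d .
\]
These are the usual growth conditions for the compact embedding of $W^{1,p}(Q)$ into $L^\Phi(Q)$. There is no growth condition if $p>d$.

\begin{definition}[Convergence]\label{def:conv}
Let $\vartheta_n\subset\eta_{\e_n}$ and $u_n:\vartheta_n\to\R$. We say that $u_n\to u$ \emph{in $L^\Phi$ on $\vartheta_n$} if for all $\lambda,\delta>0$ there is $\varphi\in C(Q)$ such that
\[
\int_Q\Phi(\lambda|u-\varphi|)\dd x+\limsup_{n\to\infty}\ \e_n^d\sum_{x\in\vartheta_n\cap Q}\Phi\big(\lambda|u_n(x)-\varphi(x)|\big)<\delta .
\]
We write $L^q$ when $\Phi(\tau)=\tau^q$. The convergence is \emph{uniform} if $u\in C(Q)$ and $\max_{\vartheta_n\cap Q}|u_n-u|\to0$. A sequence is \emph{precompact} if each of its subsequences has a further subsequence that converges to a limit in $W^{1,p}(Q)$, or in $BV(Q)$ if $p=1$.
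\end{definition}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $1\le p<\infty$. Almost surely, for all sequences $\e_n,s_n\to0$ with $\liminf m_n>m_c$ and all admissible $\Phi$, the following are equivalent.
\begin{itemize}
\item[a)] Every sequence $u_n:\Cl_n\to\R$ such that
\begin{equation}\label{eq:bound}
\sup_n\Big\{\F_{\e_n,s_n}(u_n;A)+\e_n^d\sum_{x\in\Cl_n\cap Q}|u_n(x)|\Big\}<\infty
\end{equation}
is precompact in $L^\Phi$ on $\Cl_n$.
\item[b)] $\nu_n\,\Phi(\lambda h_n)\to0$ for every $\lambda>0$.
\end{itemize}
Condition b) always holds for $\Phi(\tau)=\tau^p$. If $p>d$, then all sequences satisfying \eqref{eq:bound} are precompact for uniform convergence if and only if $h_n\to0$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, suppose that $m_n$ is bounded by a power of $L_n$.
\begin{itemize}
\item[a)] If $p<d$, the bound \eqref{eq:bound} implies precompactness in $L^q$ if and only if $q<p^*$. It implies precompactness in every $L^q$, $q<\infty$, if $p=d$, and for uniform convergence if $p>d$.
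\item[b)] Let $p<d$, $a>0$ and $\Phi(\tau)=\tau^{p^*}/\log^a(K+\tau)$, with $K$ so large that $\Phi$ is admissible. In the following regimes, \eqref{eq:bound} implies precompactness in $L^\Phi$ if and only if $a>a_*$:
\[
\renewcommand{\arraystretch}{2}
\begin{array}{c|c|c|c|c}
&m_n\text{ bounded}&0<\beta<\beta_c&m_n=L_n+O(\log L_n)&\beta_c<\beta<\infty\\ \hline
a_*&\dfrac d{d-1}+\dfrac{d(p-1)}{d-p}&\dfrac{2d}{d-p}&\dfrac{d+p}{d-p}&\dfrac p{d-p}
\end{array}
\]
\item[c)] Let $p=d=2$ and $\Phi(\tau)=\tau^2\exp(\tau^a)$ with $0<a<2$. If $m_n$ is bounded or $\beta_c<\beta<\infty$, then \eqref{eq:bound} implies precompactness in $L^\Phi$. If $0<\beta<\beta_c$, it does so if and only if $a<1$.
\end{itemize}
\end{corollary}

Part c) shows that compactness is not monotone in the range: the intermediate regime can be worse than both of its neighbours. The next result includes the finite clusters.

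\begin{theorem}\label{thm:whole}
Let $s=s_\e\to0$ be deterministic, with $m_\e\to\infty$ as $\e\to0$. Consider all sequences $\e_n\to0$ and $u_n:\eta_{\e_n}\to\R$ such that
\[
\sup_n\Big\{\F_{\e_n,s_{\e_n}}(u_n;A)+\e_n^d\sum_{x\in\eta_{\e_n}\cap Q}|u_n(x)|^p\Big\}<\infty .
\]
\begin{itemize}
\item[a)] Almost surely, all of them are precompact in $L^q$ on $\eta_{\e_n}$ for $1\le q<p$.
\item[b)] Suppose that $m_\e$ is monotone in $\e$. If
\begin{equation}\label{eq:test}
\int_0^1\e^{-d-1}e^{-m_\e}\dd\e<\infty,
\end{equation}
then almost surely $\eta_\e\cap Q\subset\Cl$ for all small $\e$. In that case all these sequences are precompact in $L^p$ on $\eta_{\e_n}$, and Theorem \ref{thm:main} holds on the whole cloud. If \eqref{eq:test} fails, then almost surely one of them is not precompact in $L^p$ on $\eta_{\e_n}$.
\end{itemize}
\end{theorem}

\begin{remark}
A regular Voronoi cell in the sense of \cite{Car} has diameter at most $\e/\alpha$, hence volume at most $C_\alpha\e^d$. So the integral over the regular cells of $|\hat u_n-\varphi|^q$, where $\hat u_n$ is the piecewise constant extension, is at most $C_\alpha\e_n^d\sum_{\eta_{\e_n}\cap Q}|u_n-\varphi|^q+o(1)$. Thus convergence in $L^q$ on $\eta_{\e_n}$ implies the convergence used in \cite{Car}, and Theorem \ref{thm:whole} a) contains the theorem proved there. When $\beta$ exists and differs from $\beta_c$, monotonicity is not needed in b). Indeed the proof produces either the inclusion $\eta_\e\cap Q\subset\Cl$ or isolated points, and one can compare with $m=(1\pm\delta)L$.
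\end{remark}

The results above rest on a two-sided estimate. Fix $m_0>m_c$ and a cube $Q'=Q_r\subset A$ with $1<r<2$. We say that a statement holds \emph{eventually} if almost surely there is $\delta_0>0$ such that it holds for all $\e,s<\delta_0$ with $m\ge m_0$. Constants may depend on $d,p,\gamma,m_0$.

\begin{theorem}\label{thm:quant}
The following hold eventually.
\begin{itemize}
\item[a)] There is a grid of side $H\asymp s\Lambda$ such that each of its cubes $P$ meeting $Q'$ satisfies $\e^d\#(\Cl\cap P)\asymp H^d$. For every $u:\Cl\to\R$ there are numbers $c_P$, indexed by these cubes, such that the function $w$ equal to $u-c_P$ on $\Cl\cap P$ satisfies
\begin{gather}
\sum_{P,P'\text{ touching}}H^{d-p}|c_P-c_{P'}|^p\le C\F_{\e,s}(u;A),\label{eq:coarse}\\
\max_{\Cl\cap Q'}|w|^p\le Ch^p\F_{\e,s}(u;A),\qquad \e^d\sum_{\Cl\cap Q'}|w|^p\le C\nu h^p\F_{\e,s}(u;A).\label{eq:rem}
\end{gather}
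\item[b)] There is $\psi:\Cl\to[0,1]$ with $\F_{\e,s}(h\psi;\R^d)\le C$ that is supported on at most $C\sN$ points of $Q$ and equals $1$ on at least $c\sN$ points.
\end{itemize}
\end{theorem}

\section{Stochastic geometry of the point cloud}\label{sec:geo}
In this section and in Lemmas \ref{lem:coarse}--\ref{lem:dense} we measure lengths in units of $s$. The cloud becomes $X=s^{-1}\eta_\e$, of intensity $m/\omega_d$, and edges have length at most $1$. The \emph{window} is $s^{-1}Q_3$. In terms of the fixed process $\eta$, the graph depends only on $m$ and increases with it, while the window depends only on $L$ and increases with it. This will let us discretize $m$ and $L$.

We use the following result of Penrose and Pisztora \cite{PP}; see also \cite[Chapter 10]{Pen}.

\begin{lemma}\label{lem:PP}
Fix $m>m_c$. With probability tending to $1$ as $\ell\to\infty$, the graph induced on $X\cap Q_\ell$ has exactly one component of diameter at least $\ell/10$, and this component has diameter at least $\ell/2$.
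\end{lemma}

Two sites of $\Z^d$ are \emph{adjacent} if their $\ell^\infty$ distance is $1$. Connectedness, distances and diameters in $\Z^d$ refer to this graph. The side of a lattice cube is its number of sites in each direction. In a lattice cube $G$, every $Z\subset G$ satisfies the standard isoperimetric inequality (see \cite[Chapter 9]{Pen})
\begin{equation}\label{eq:iso}
\#\{z\in G\setminus Z:\ z\text{ is adjacent to }Z\}\ge c\min\{\#Z,\#(G\setminus Z)\}^{1/d'}.
\end{equation}
For a finite set $\Gamma\subset\Z^d$, let $[\Gamma]$ be the smallest lattice rectangle containing it.

\begin{lemma}\label{lem:top}
Let $G$ be $\Z^d$ or a lattice cube. Let $W\subset G$ be non-empty and connected, let $V$ be a component of $G\setminus W$, and let $\Gamma$, the \emph{contour} of $V$, be the set of sites of $V$ adjacent to $W$. Then $\Gamma$ is connected. If $\#\Gamma$ is smaller than the side of $G$ (finite, if $G=\Z^d$), then $V\subset[\Gamma]$ or $G\setminus V\subset[\Gamma]$.
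\end{lemma}
\begin{proof}
The first claim follows from Tim\'ar's argument \cite{Tim}. Suppose that $\Gamma$ splits into two non-empty, non-adjacent parts, and let $\Pi$ be the set of edges from the first part to $W$. Every triangle contains an even number of edges of $\Pi$. Triangles generate all cycles modulo $2$, so the same holds for every cycle. But $V$ and $W$ are connected, so some cycle contains exactly one edge of $\Pi$, a contradiction.

The sides of $[\Gamma]$ are at most $\#\Gamma$. Since $d\ge2$, under the last hypothesis $G\setminus[\Gamma]$ is connected. It avoids $\Gamma$, so it lies in $V$ or in $G\setminus V$.
\end{proof}

We tile $\R^d$ by half-open cubes $T_z$, $z\in\Z^d$, of side $\ell$, called \emph{blocks}. We write $kT_z$ for the concentric cube of side $k\ell$, and $T_W:=\bigcup_{z\in W}T_z$.

\begin{lemma}\label{lem:blocks}
Let $\delta\in(0,1)$. For every $m\ge m_0$ one can choose $\ell\in[4,C]$ and events ``$z$ is good'', determined by $X\cap5T_z$, with $\PP(z\text{ is bad})\le\min\{\delta,e^{-cm}\}$, such that every good site $z$ has the following properties.
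\begin{itemize}
\item[a)] The graph induced on $X\cap5T_z$ has exactly one component $K_z$ of diameter at least $\ell/2$. Each block in $3T_z$ contains a connected subgraph with diameter at least $\ell/2$ and at least $cm$ points.
\item[b)] $\sum_{x,y\in K_z}|u(x)-u(y)|^p\le C\En(u;5T_z)$ for every $u$.
\end{itemize}
Moreover $[m_0,\infty)$ is partitioned into intervals of length at most $1$, all but finitely many of the form $[j,j+1)$, on each of which the blocks and the events, expressed in terms of $\eta$, do not depend on $m$. The constants may depend on $\delta$.
\end{lemma}
\begin{proof}
For $m\in[j,j+1)$ with $j\ge j_1$ large, take $\ell=8(j/m)^{1/d}$ and divide the blocks into cells of side $\ell/(16d)$. Points in equal or touching cells are joined by an edge. Call $z$ good if each cell of $5T_z$ contains between half and twice its expected number of points. The Chernoff bound gives the probability estimate, and a) is clear. For b), join the cells of $x$ and $y$ by a chain of at most $C$ touching cells, use the triangle inequality, and average over the choice of one point in each intermediate cell.

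For $m_*\in[m_0,j_1]$, Lemma \ref{lem:PP} gives $\ell\ge8$ for which a) fails with probability less than $\delta/2$. We also require that $5T_z$ contain at most $C$ points, and that no two of them have distance in $[1-\xi,1+\xi]$. For large $C$ and small $\xi$ this fails with probability less than $\delta/2$. Then b) holds because $K_z$ is connected and has bounded size. The graph in $5T_z$ is the same for all $m$ in a neighbourhood of $m_*$, and finitely many such neighbourhoods cover $[m_0,j_1]$.
\end{proof}

By a), the sets $K_z$ of adjacent good sites intersect. Also, a path from $3T_z$ that leaves $5T_z$ first covers a distance of at least $\ell-1\ge\ell/2$ inside $5T_z$. This gives:
\begin{equation}\label{eq:absorb}
\parbox{0.85\textwidth}{if $z$ is good and a cluster of diameter larger than $5\sqrt d\,\ell$ meets $3T_z$, then it contains $K_z$, and all its points in $3T_z$ belong to $K_z$.}
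\end{equation}

Call a site \emph{irregular} if it belongs to a finite connected set in which at least a quarter of the sites are bad, and \emph{regular} otherwise. Regular sites are good. Adding a shortest path to $\Gamma$, we see that
\begin{equation}\label{eq:irr}
\parbox{0.85\textwidth}{if $\Gamma$ is finite and connected and at least half of it is bad, then all sites within distance $\#\Gamma$ of $\Gamma$, and in particular all sites of $[\Gamma]$, are irregular.}
\end{equation}
Set $\kappa:=3^{-d}2^{-10}$. The next lemma fixes $\delta$.

\begin{lemma}\label{lem:peierls}
If $\delta=\delta(d)$ is small, then each site is irregular with probability at most $1/10$. Moreover, eventually, every finite connected $W\subset\Z^d$ such that $T_W$ meets the window satisfies
\begin{equation}\label{eq:peierls}
\#\{z\in W:\ z\text{ is bad}\}\le\kappa\#W+C_1\Lambda,\qquad \#(X\cap T_W)\le C_1m(\#W+\Lambda).
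\end{equation}
\end{lemma}
\begin{proof}
A site belongs to at most $C_d^n$ connected sets of size $n$. Distinct sites that are congruent modulo $5$ are good independently. So a given set of $n$ sites contains at least $b$ bad ones with probability at most $2^n\min\{\delta,e^{-cm}\}^{5^{-d}b}$. Taking $b=n/4$ and summing over $n$ proves the first claim.

At most $Ce^L$ blocks meet the window, and $m\Lambda=\max\{m,L\}$. Take $b=\kappa n+C_1\Lambda$, with first $\delta$ small and then $C_1$ large. It follows that the first bound in \eqref{eq:peierls} fails for some $W$ with probability at most $Ce^{-m-L}$. The same holds for the second, since $\PP(\#(X\cap T_W)\ge y)\le e^{Cm\#W-y}$. These probabilities are summable over integer $L$ and over the intervals of Lemma \ref{lem:blocks}. We conclude by the Borel--Cantelli lemma, rounding $L$ up and enlarging $C_1$.
\end{proof}

Let $M:=\lceil C_1\Lambda/\kappa\rceil$. Partition $\Z^d$ into a grid of lattice cubes $P$ of side $M$, and call $P$ a \emph{box} if $T_P$ meets $s^{-1}Q_2$. Let $\hat P$ be the concentric lattice cube of side $3M$. Since $s\Lambda\le s+C\e L^2$, for any fixed $C$ the $CM$-neighbourhood of a box lies in the window when $\e,s$ are small.

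A connected set $W\subset\hat P$ is a \emph{trap} if it contains no regular site, has diameter less than $M$, and satisfies $\#W\le C_2M^{d'}$. Here $C_2$ is a large dimensional constant. Connected subsets of traps are traps. We denote by $\partial_gW$ the set of good sites of $\hat P\setminus W$ adjacent to $W$.

\begin{proposition}\label{prop:geo}
Eventually $\Cl$ is connected, and the following hold for every box $P$.
\begin{itemize}
\item[a)] $\hat P$ contains at most $M^d/16$ irregular sites, and $K_z\subset\Cl$ for every regular $z$. Consequently $\#(\Cl\cap T_P)\asymp mM^d$.
\item[b)] Every finite cluster that meets the window has diameter at most $C\Lambda$.
\item[c)] Any two points of $\Cl\cap T_P$ are joined by a path with at most $CM$ edges.
\item[d)] If $W\subset\hat P$ is connected, is not a trap, and $\#(\hat P\setminus W)\ge M^d/8$, then $\#W\le CM\,\#\partial_gW$.
\end{itemize}
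\end{proposition}
\begin{proof}
\textbf{Proof of a).} Consider an axis-parallel segment of $M$ sites in $\hat P$. Each irregular site $z$ on it belongs to a connected set of some size $n_z$, at least a quarter of which is bad. This set lies in the open $\ell^\infty$ ball of radius $n_z$ about $z$. Choose disjoint balls greedily, by decreasing radius, and let $\Sigma$ be the sum of the chosen radii. The segment then has at most $4\Sigma$ irregular sites. Applying \eqref{eq:peierls} to the union of the segment and the chosen sets gives $\Sigma/4\le\kappa(M+\Sigma)+\kappa M$, so $\Sigma\le16\kappa M$. The proportion of irregular sites in $\hat P$ is therefore at most $64\kappa=3^{-d}/16$.

Fix an infinite cluster, and let $W$ be the connected set of sites whose blocks it meets. Let $z\notin W$, and let $\Gamma$ be the contour of the component of $\Z^d\setminus W$ containing $z$. By \eqref{eq:absorb} all sites of $\Gamma$ are bad. If $\Gamma$ is finite, then $z\in[\Gamma]$ by Lemma \ref{lem:top}. If not, $\Gamma$ has arbitrarily large finite connected subsets through a fixed site. In both cases $z$ is irregular by \eqref{eq:irr}. So for regular $z$ every infinite cluster meets $T_z$, and thus contains $K_z$. In particular $\Cl$ is connected. The point count follows from Lemma \ref{lem:blocks} a) and \eqref{eq:peierls}.

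\textbf{Proof of b).} We may assume that the diameter exceeds $5\sqrt d\,\ell$. Let $W$ be the set of sites whose blocks meet the cluster, and let $\Gamma$ be the contour of the unbounded component of $\Z^d\setminus W$. Then $\Gamma$ is connected and bad, and $W\subset[\Gamma]$. Join $\Gamma$ to the window by at most $\#\Gamma$ further sites. Then \eqref{eq:peierls} gives $\#\Gamma\le2\kappa\#\Gamma+C_1\Lambda$.

\textbf{Proof of c).} We follow the idea of \cite{AP}. Join the sites of the two points by a lattice path with at most $M$ sites. Let $U$ be the union of this path and of all components of bad sites that meet it or are adjacent to it. Applying \eqref{eq:peierls} to finite connected subsets of $U$ containing the path, we get $\#U\le2M$. The contour $\Gamma$ of each component $V$ of $\Z^d\setminus U$ is connected and good.

Take any path in $\Cl$ between the two points. Each of its excursions into $T_V$ begins and ends in $T_\Gamma$. By \eqref{eq:absorb} it can be replaced by a path in the connected set $\bigcup_{z\in\Gamma}K_z$. So the two points are connected within $\bigcup_{z\in U}7T_z$. This region is covered by $CM$ sets of diameter $1$, and a shortest path in the region has at most two vertices in each of them.

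\textbf{Proof of d).} Let $V_i$ be the components of $\hat P\setminus W$ and $\Gamma_i$ their contours. Call $i$ \emph{weak} if at least half of $\Gamma_i$ is bad. In that case $\#\Gamma_i\le4\kappa M$ by \eqref{eq:peierls}, and all sites of $[\Gamma_i]$ are irregular. The inclusion $\hat P\setminus V_i\subset[\Gamma_i]$ would make $W$ a trap, by \eqref{eq:iso}. Hence $V_i\subset[\Gamma_i]$ for every weak $i$.

Let $W'$ be the union of $W$ and the weak $V_i$. By a), $\#(\hat P\setminus W')\ge M^d/16$. The sites of $\hat P\setminus W'$ adjacent to $W'$ are those of the remaining contours, and at least half of them are good. So \eqref{eq:iso} yields $\#\partial_gW\ge c(\#W)^{1/d'}\ge c\,\#W/M$.
\end{proof}

Near and above the connectivity threshold, blocks are too coarse. For $S\subset X$ let $\partial S$ be the set of edges between $S$ and $X\setminus S$. Separating sets are classically studied by treating small and large ones separately, with a tessellation for the latter \cite[Chapter 13]{Pen}. We do the same, but we need the exact order of the edge expansion.

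\begin{proposition}\label{prop:exp}
For every $D\ge1$ there are $\theta\in(0,1/2)$ and $c,C>0$ such that the following hold.
\begin{itemize}
\item[a)] Eventually, if $m\ge(1-\theta)L$, every non-empty $S\subset\Cl$ of diameter at most $D$ in the window satisfies
\[
\#\partial S\ge c\,\sR^{-1}\max\{1,\#S/\sN\}.
\]
\item[b)] For fixed $m\ge L$ with $L$ large, the probability that the window contains a cluster of diameter at most $D$ is at most $C(e^{L-m}+e^{-cm})$.
\end{itemize}
\end{proposition}
\begin{proof}
Fix large $m,L$ with $L\le2m$. In Steps 1 and 2, $S$ ranges over all non-empty subsets of $X$ in the window with diameter at most $D$.

\textbf{Step 1: small sets.} For $S=\{x_1,\dots,x_n\}$ put $f(y):=\frac1n\#\{i:|y-x_i|\le1\}$. Then $\#\partial S=n\sum_{y\in X\setminus S}f(y)$ and $\int f=\omega_d$. Moreover
\[
\int f(1-f)=\frac1{n^2}\sum_{i,j}|B_1(x_i)\setminus B_1(x_j)|\ge\frac cn\min_i\sum_j|x_i-x_j| .
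\]
For $\tau\ge1$, the function $r\mapsto1-e^{-\tau r}-(1-e^{-\tau})r$ is concave, vanishes at $0$ and $1$, and equals $\frac12(1-e^{-\tau/2})^2\ge c$ at $1/2$. It is therefore at least $cr(1-r)$ on $[0,1]$. By Markov's inequality, for $a\ge0$,
\[
\PP\Big(\sum_{y\in X}f(y)\le a\Big)\le e^{\tau a-\frac m{\omega_d}\int(1-e^{-\tau f})}\le e^{\tau a-m+me^{-\tau}}\sum_i\prod_{j\ne i}e^{-cm|x_i-x_j|/n}.
\]
We insert this in the Mecke formula. The integration in $x_i$ contributes $Ce^L$, and each of the others contributes $Cm(n/m)^d$. Since $(n-1)!\ge(n/e)^{n-1}$ and $d\ge2$, we obtain for $n\le m$
\begin{equation}\label{eq:first}
\EE\,\#\{S:\ \#S=n,\ \#\partial S\le an\}\le Ce^{-t+\tau a+me^{-\tau}}(C_3n/m)^{n-1}.
\end{equation}
Choose $c_0\in(0,1)$ such that $C_3r\le(e+1/r)^{-1/2}$ for $0<r\le c_0$. For $n\le c_0m$, the last factor in \eqref{eq:first} is at most $e^{-(n-1)/2}$. If also $n\ge2$, it is at most $e^{-g(n)/4}$.

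If $t\ge8\log m$, take $\tau=\log(4m/t)$ and $a=t/(4\tau)\ge c\phi$. The sum of \eqref{eq:first} over $n\le c_0m$ is at most $Ce^{-t/2}$. So outside an event of probability $Cm^{-4}$,
\begin{equation}\label{eq:small1}
\#\partial S\ge c\phi\,\#S\qquad\text{whenever }\#S\le c_0m .
\end{equation}
If $t<8\log m$, take $\tau=\log m$ and $a=1$. By \eqref{eq:g} there is a constant $K\ge2$ such that $g(n)\ge24(|t|+\log m)$ for $n\ge K\phi$. So outside an event of probability $Cm^{-4}$,
\begin{equation}\label{eq:small2}
\#\partial S\ge\#S\qquad\text{whenever }K\phi\le\#S\le c_0m .
\end{equation}

\textbf{Step 2: large sets.} We choose small constants $\rho,\zeta,\xi,\chi$, in this order. The probability that some set of diameter at most $\rho$ in the window contains more than $c_0m/2$ points is at most $C\rho^{-d}e^L(C\rho^d/c_0)^{c_0m/2}$. We fix $\rho<1/2$ so that this is at most $Ce^{-m}$, and we exclude this event.

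There is $\zeta\in(0,1)$ such that every compact set $F$ of diameter at least $\rho$ satisfies
\begin{equation}\label{eq:vol}
|(F+B_r(0))\setminus F|\ge(1+2\zeta)\omega_dr^d\qquad\text{for }1/2\le r\le1 .
\end{equation}
Indeed, let $x,y\in F$ realize the diameter. Then $F$ lies in the slab bounded by the hyperplanes through $x$ and $y$ orthogonal to $x-y$. The two half balls at $x$ and $y$ outside the slab contribute $\omega_dr^d$. At a point of $F$ that is extremal in a direction orthogonal to $x-y$, the outer half ball avoids $F$, and it has volume at least $c\rho$ inside the slab.

Take a grid of side $\xi$ such that $r:=1-2\sqrt d\,\xi\ge1/2$ satisfies $(1+2\zeta)r^d\ge1+\zeta$. Suppose that $\#S>c_0m$ and $\#\partial S<\chi^2m^2$. Let $F$ be the closed union of the grid cubes that contain at least $\chi m$ points of $S$. For small $\chi$, the other cubes contain at most $c_0m/2$ points of $S$ in total. Hence $F$ has diameter at least $\rho$.

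A grid cube that meets $(F+B_r(0))\setminus F$ contains fewer than $\chi m$ points of $S$. All its points are joined to all points of some cube of $F$, so it also contains fewer than $\chi m$ points of $X\setminus S$. By \eqref{eq:vol}, we have found a union of grid cubes, within distance $D+2$ of a point of the window, that has volume at least $(1+\zeta)\omega_d$ and contains at most $C\chi m$ points. Here $C$ does not depend on $\chi$. There are at most $Ce^L$ possible unions. For small $\chi$, the Poisson lower tail bounds the probability for each of them by $e^{-(1+\zeta/2)m}$. So if $L\le(1+\zeta/4)m$, then outside an event of probability $Ce^{-cm}$,
\begin{equation}\label{eq:large}
\#\partial S\ge\chi^2m^2\qquad\text{whenever }\#S>c_0m .
\end{equation}

\textbf{Step 3: conclusion.} Assertion b) follows from \eqref{eq:large} and from \eqref{eq:first} with $a=0$ and $\tau=\log m$.

For a), run Steps 1 and 2 with $2D$ in place of $D$ and set $\theta=\zeta/10$. The exceptional probabilities are summable over integer pairs $(m,L)$ with $L\le(1+\zeta/4)m$. For a general pair we round $m$ down and $L$ up, which removes edges and enlarges the window. Now combine \eqref{eq:small1}, \eqref{eq:small2} and \eqref{eq:large} with three facts. We have $\#\partial S\ge1$ because $S\subset\Cl$ is finite. We have $\phi\asymp1$ when $|t|\le9\log m$. Finally $\Lambda\le2$ and $\phi\le Cm$, and $\#S\le Cm$ by \eqref{eq:peierls}.
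\end{proof}

We close the section by constructing the defects.

\begin{proposition}\label{prop:bump}
Eventually there is $\psi:\Cl\to[0,1]$ with $\En(\psi;\R^d)\le C/\sR$ that is supported on at most $C\sN$ points of $s^{-1}Q$ and equals $1$ on at least $c\sN$ points.
\end{proposition}
\begin{proof}
We round $m$ down to $m_0+\N$ and $L$ down to an integer. It then suffices to find configurations that work for every connection radius in $[1,1+1/m]\subset[1,2]$. If $m\ge L$ and $\phi\ge cm$, the indicator of any point of $\Cl\cap s^{-1}Q$ works, since its degree is at most $Cm$ by \eqref{eq:peierls}. So we may assume $m\le2L$.

Then $s^{-1}Q$ contains at least $e^LL^{-3d-2}$ disjoint \emph{test cubes} of side $L^3$. We shall describe an event, determined by the points in a test cube, of probability at least $e^{-L}L^{3d+4}$. It occurs in some test cube except with probability $e^{-L^2}$, and this is summable over our pairs $(m,L)$. By Proposition \ref{prop:geo} b), a connected subgraph of diameter at least $L^2$ in a test cube belongs to $\Cl$.

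\textbf{Case 1: $m\le\theta_1L$}, with $\theta_1$ small. Let $G$ be a lattice cube and $z_0\in G$. Call the cube $G^+:=\bigcup_{z\in G}5T_z$ a \emph{room} and $5T_{z_0}$ its \emph{door}. By Lemma \ref{lem:peierls} and Markov's inequality, with probability at least $1/2$ both $z_0$ and at least half of the sites of $G$ are regular.

On this event, the component $W$ of $z_0$ among the good sites of $G$ contains every regular $z\in G$. Otherwise the component of $G\setminus W$ containing $z$ has a bad contour $\Gamma$. If $\#\Gamma$ is less than the side of $G$, then $z$ or $z_0$ lies in $[\Gamma]$. If not, both are within distance $\#\Gamma$ of $\Gamma$. Either way \eqref{eq:irr} is contradicted.

So with probability at least $1/2$, some point of the door is connected within $G^+$ to at least $cm$ points in each of half the blocks of $G$. This event is increasing and depends only on $X\cap G^+$. Divide the door into at most $C$ equal cubes of side at most $1/(2d)$. By the Harris inequality, with probability at least $c$ the event holds and all these cubes are non-empty. We then call the room \emph{full}.

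Let $J\le L$ be a positive integer. Place a small room, with $G$ of side $\lceil J^{1/(d-1)}\rceil$, and a large room, with $G$ of side $\lceil L^{5/2}\rceil$, face to face at distance $J$. Choose their doors on the facing sides, and join the doors by a straight corridor of $4dJ$ cubes of side $1/(4d)$. We require that:
\begin{itemize}
\item both rooms are full;
\item each cube of the corridor contains exactly one point;
\item no other point outside the rooms is within distance $2$ of the corridor or of the small room.
\end{itemize}
The last two requirements concern a region of volume at most $CJ$ that is disjoint from the rooms. Hence the probability is at least $e^{-C_4mJ}$. Take $J=\lfloor\Lambda/(2C_4)\rfloor$, so that this is at least $e^{-L/2}$, and fix $\theta_1\le1/2$ so that $J\ge9$.

Let $\psi=1$ on the small room and on the first third of the corridor. Let it decrease affinely to $0$ along the middle third, and vanish elsewhere. Then $\En(\psi;\R^d)\le CJ^{1-p}$. Because of the large room, at least $cmJ^{d'}$ points of the small room belong to $\Cl$. By \eqref{eq:peierls} the support has at most $Cm\Lambda^{d'}$ points. The restriction of $\psi$ to $\Cl$ is as required.

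\smallskip
In the remaining cases $m\asymp L$. Centre the test cube at the origin. We shall prescribe $X$ in a closed ball $O$ about the origin, of radius between $1$ and $1.1$. Independently, with probability at least $1-CL^{3d}e^{-cm}\ge1/2$, every cube of a grid of side $1/(100d)$ that lies in the test cube and avoids $O$ is non-empty. Moving radially outwards, we then see that every $y\in X\cap O$ with $|y|\ge1/2$ belongs to $\Cl$. Let $\mathbf e$ be a unit vector.

\textbf{Case 2: $\theta_1L<m\le L-K\log L$}, with $K$ large. Let $n=\lceil\phi/K\rceil$ and $\rho=n/m$, so that $1/m\le\rho\le1/100$. Let $O$ have radius $1+7\rho$. We require that $X\cap O$ consist of $n$ points in $B_\rho(0)$, one point $y_1\in B_\rho(5\rho\mathbf e)$ and one point $y_2\in B_\rho((1+3\rho)\mathbf e)$. The first $n$ points and $y_1$ form a connected set whose only boundary edge is $y_1y_2$. We let $\psi$ be its indicator. The probability is
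\[
e^{-m(1+7\rho)^d}\,\frac{(m\rho^d)^{n+2}}{n!}\ge e^{-m-Cg(n)} .
\]
We have $g(n)\le g(1)+g(2\phi/K)$, so \eqref{eq:g} gives $Cg(n)\le|t|/2$ for large $K$. The probability is then at least $e^{-L}L^{K/2}$, which suffices. Here $\sN\asymp\phi$ and $\sR\asymp1$.

\textbf{Case 3: $L-K\log L<m\le2L$.} Here $\sN\asymp1$ and $1/\sR\asymp\phi$. Let $k=\lceil K'\phi\rceil$ with $K'$ large. Fix $c_1>0$ such that $8^{-d}y\ge(e+y)^{1/2}$ for $y\ge1/c_1$. If $k>c_1m$, the indicator of any point works, as before. Otherwise let $O$ have radius $1+2/m$. We require that $X\cap O$ consist of one point in $B_{1/m}(0)$ and $k$ points in $B_{1/8}(\frac34\mathbf e)$. The first point has degree $k$, and we let $\psi$ be its indicator. The probability is at least
\[
ce^{-m}m^{1-d}(8^{-d}m/k)^k\ge ce^{-L-t}m^{1-d}e^{g(k)/2}.
\]
By \eqref{eq:g} this suffices when $K'$ is large.
\end{proof}

\section{Proof of the compactness theorems}\label{sec:proof}
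We work with a realization and with $\e,s$ for which the conclusions of Section \ref{sec:geo} hold. Fix $u:\Cl\to\R$. Let $a(z)$ be the mean of $u$ on $\Cl\cap T_z$, with $a(z)=0$ if this set is empty, and let $E(z):=\En(u;5T_z)$.

Suppose that $z$ is good. By \eqref{eq:absorb}, either $\Cl$ avoids $3T_z$, or it has at least $cm$ points in each block of $3T_z$ and all of these belong to $K_z$. So Lemma \ref{lem:blocks} b) gives, for $z'$ adjacent to $z$ and $x',x''\in\Cl\cap3T_z$,
\begin{equation}\label{eq:local}
|a(z)-a(z')|^p\le\frac{CE(z)}{m^2},\quad\ \sum_{\Cl\cap T_z}|u-a(z)|^p\le\frac{CE(z)}m,\quad\ |u(x')-u(x'')|^p\le CE(z).
\end{equation}
For a box $P$, let $c_P$ be a median of $a$ on $P$. Let $E_P$ be the energy $\En$ of $u$ on the $CM$-neighbourhood of $T_P$, for a large constant $C$. By Proposition \ref{prop:geo} a),
\begin{equation}\label{eq:median}
\text{each of }\{a\le c_P\}\text{ and }\{a\ge c_P\}\text{ contains at least }M^d/4\text{ regular sites of }P .
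\end{equation}

\begin{lemma}\label{lem:coarse}
If $P,P'$ are adjacent boxes, then $|c_P-c_{P'}|^p\le CM^{p-d}m^{-2}E_P$.
\end{lemma}
\begin{proof}
Let $\tau$ lie strictly between $c_P$ and $c_{P'}$. By \eqref{eq:median}, both $\{a>\tau\}$ and its complement contain at least $M^d/4$ regular sites of $\hat P$. Components of $\{a>\tau\}\cap\hat P$ that contain a regular site are not traps. Summing Proposition \ref{prop:geo} d) over them, we find at least $cM^{d-1}$ adjacent pairs $z,z'\in\hat P$ with $z$ good and $a(z)\le\tau<a(z')$. Integration in $\tau$ and \eqref{eq:local} give
\[
M^{d-1}|c_P-c_{P'}|\le C\sum_{z\in\hat P}\big(m^{-2}E(z)\big)^{1/p}\le CM^{d-d/p}\big(m^{-2}E_P\big)^{1/p}.\qedhere
\]
\end{proof}

\begin{lemma}[Local Poincar\'e inequality]\label{lem:sparse}
For every box $P$,
\[
\max_{\Cl\cap T_P}|u-c_P|^p\le C\Lambda^{p-1}E_P,\qquad \sum_{\Cl\cap T_P}|u-c_P|^p\le Cm\Lambda^{p-1+d'}E_P .
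\]
\end{lemma}
\begin{proof}
By \eqref{eq:median}, $c_P$ lies between two values of $u$ on $\Cl\cap T_P$. The first bound thus follows from Proposition \ref{prop:geo} c) and H\"older's inequality along a path.

For the second bound it suffices, by symmetry, to treat $(u-c_P)_+$. For $z\in\hat P$ let $F(z)$ be the maximum of $(u-c_P)_+$ on $\Cl\cap T_z$, or $0$ if this set is empty. By \eqref{eq:local}, $F(z)^p\le CE(z)$ at regular sites with $a(z)\le c_P$. So if $\mu:=(CM^{-d}E_P)^{1/p}$ with $C$ large, the function $f:=(F-\mu)_+$ vanishes on at least $M^d/8$ sites. Moreover $|f(z)-f(z')|^p\le CE(z)$ whenever $z$ is good and $z'\in\hat P$ is adjacent to $z$.

We now remove the traps from the level sets of $f$, in the manner of the area openings of mathematical morphology. For $\tau\ge0$ let $Z_\tau$ be the union of the components of $\{f>\tau\}$ that are not traps. This family is decreasing, piecewise constant and right-continuous in $\tau$. Hence $Z_\tau=\{\tilde f>\tau\}$ for a function $0\le\tilde f\le f$ on $\hat P$.

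Put $n(z):=m+\#(X\cap T_z)$. By \eqref{eq:peierls} and Proposition \ref{prop:geo} d), each component $W$ of $Z_\tau$ satisfies
\[
\sum_Wn\le Cm(\#W+M)\le CmM\,\#\partial_gW .
\]
So $\sum_{Z_\tau}n$ is at most $CmM$ times the number of adjacent pairs $z,z'\in\hat P$ with $z$ good and $f(z)\le\tau<\tilde f(z')$. Multiply by $p\tau^{p-1}$ and integrate. With $I:=\sum_{\hat P}n\tilde f^p$ we obtain
\[
I\le CmM\sum_{z,z'\text{ adjacent}}\tilde f(z')^{p-1}E(z)^{1/p}\le CmM\,(I/m)^{1-1/p}E_P^{1/p}.
\]
Therefore
\begin{equation}\label{eq:ftilde}
I\le CmM^pE_P .
\end{equation}

Next suppose that $f(z)>\tilde f(z)=:\tau$. The component $W$ of $\{f>\tau\}$ containing $z$ is then a trap. For $0\le\tau'<\tau$, it lies in the same component of $\{f>\tau'\}$ as $z$, and so in $Z_{\tau'}$. Thus $\tilde f=\tau$ on all of $W$. It follows that any two traps obtained in this way are equal or disjoint.

Let $z\in W\cap P$ and $x\in\Cl\cap T_z$. Follow a simple path of at most $CM$ edges from $x$ to a regular block of $P$, and let $y$ be its first vertex outside $T_W$. The site of $y$ is adjacent to $W$, and it lies in $\hat P$ because $W$ has diameter less than $M$. Hence $f\le\tau$ at that site, and $u(y)\le c_P+\mu+\tau$. This gives
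\[
\big(u(x)-c_P-\mu-\tilde f(z)\big)_+^p\le CM^{p-1}\En(u;T_W).
\]
The left side vanishes in blocks where $f=\tilde f$. By \eqref{eq:peierls}, $T_W$ contains at most $CmM^{d'}$ points. Summing over the disjoint traps and using \eqref{eq:ftilde}, we get
\[
\sum_{\Cl\cap T_P}(u-c_P)_+^p\le C\big(mM^d\mu^p+I+mM^{p-1+d'}E_P\big)\le CmM^{p-1+d'}E_P.\qedhere
\]
\end{proof}

Lemma \ref{lem:sparse} is sharp well below the connectivity threshold. Near and above it we use Proposition \ref{prop:exp}. Cheeger's inequality could lose a power of the degree there. We avoid this loss by using that a bounded region is covered by boundedly many complete subgraphs.

\begin{lemma}\label{lem:clique}
If $v:X\to[0,1]$ has support of diameter at most $D$, then there is $\tau\in(0,1)$ such that $\#\partial\{v>\tau\}\le C_D\,\En(v;\R^d)$.
\end{lemma}
\begin{proof}
Partition the support into $k\le C_D$ sets $S_i$ of diameter at most $1$, and choose a median of $v$ on each. Let $\delta=1/(4k+4)$. Some interval $(\tau-2\delta,\tau+2\delta)\subset(0,1)$ contains none of the medians. Let $n_i$ be the number of points of $S_i$ with $|v-\tau|<\delta$. At each such point, $v$ differs by at least $\delta$ from its values on at least half of $S_i$. Hence $\sum_in_i^2\le2\delta^{-p}\En(v;\R^d)$.

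An edge of $\partial\{v>\tau\}$ either carries an increment of at least $\delta$, or has both ends in $\{|v-\tau|<\delta\}$. There are at most $\delta^{-p}\En(v;\R^d)$ edges of the first kind, and at most $k\sum_in_i^2$ of the second.
\end{proof}

\begin{lemma}[Sharp local Poincar\'e inequality]\label{lem:dense}
Eventually, for every $u$ and every box $P$,
\[
\max_{\Cl\cap T_P}|u-c_P|^p\le C\,\sR\,E_P,\qquad \sum_{\Cl\cap T_P}|u-c_P|^p\le C\,\sN\sR\,E_P .
\]
\end{lemma}
\begin{proof}
Suppose first that $m\ge L/2$, so that $M\le C$. Let $U$ be the union of $P$ and of the components of bad sites that meet it or are adjacent to it. By \eqref{eq:peierls}, $\#U\le C$. Let $V$ be the unbounded component of $\Z^d\setminus U$. Its contour $\Gamma$ is connected, good and of bounded size. Fix $z_0\in\Gamma$ and put $b:=a(z_0)$. By \eqref{eq:local} and \eqref{eq:peierls},
\[
\sum_{\Cl\cap T_\Gamma}|u-b|^p\le Cm^{-1}E_P .
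\]
Let $v:=u-b$ on $\Cl\setminus T_V$ and $v:=0$ elsewhere. An edge from $x\in\Cl\setminus T_V$ to $y\in T_V$ has $y\in T_\Gamma$, and $|v(x)-v(y)|\le|u(x)-u(y)|+|u(y)-b|$. Since degrees are at most $Cm$, we get $\En(v;\R^d)\le CE_P$. The support of $v$ has diameter at most a constant $D$.

Let $\theta$ be given by Proposition \ref{prop:exp} for this $D$. If $m<(1-\theta)L$, which includes the case $m<L/2$, the assertion is Lemma \ref{lem:sparse}. Otherwise we use Maz'ya's truncation method \cite{Maz}. For $j\in\Z$ let $v_j:=\min\{1,(2^{-j}|v|-1)_+\}$, so that $\sum_j2^{jp}\En(v_j;\R^d)\le\En(v;\R^d)$. If $S_j:=\{|v|\ge2^{j+1}\}$ is non-empty, then Lemma \ref{lem:clique} and Proposition \ref{prop:exp} a) give
\[
\max\{1,\#S_j/\sN\}\le C\,\sR\,\En(v_j;\R^d).
\]
Multiplying by $2^{jp}$ and summing over $j$, we obtain $\max|v|^p\le C\sR E_P$ and $\sum|v|^p\le C\sN\sR E_P$.

It remains to replace $b$ by $c_P$. By \eqref{eq:median}, $c_P-b$ lies between two averages of $v$, each taken over at least $cm$ points. So $|c_P-b|^p\le\min\{\max|v|^p,\ Cm^{-1}\sum|v|^p\}$. Since $T_P$ contains at most $Cm$ points, the proof is complete.
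\end{proof}

From now on we return to the original units.

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Use the cubes $sT_P$, of side $H=s\ell M$. The point count is Proposition \ref{prop:geo} a). The neighbourhoods that define $E_P$ have bounded overlap, and for cubes meeting $Q'$ they eventually lie in $A$. Hence \eqref{eq:coarse} and \eqref{eq:rem} follow from Lemmas \ref{lem:coarse} and \ref{lem:dense}, together with \eqref{eq:scaling}. Part b) follows from Proposition \ref{prop:bump} and \eqref{eq:scaling}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a realization for which Theorem \ref{thm:quant} holds for all rational $m_0>m_c$. The quantity $\nu h^p=m\sN\sR s^p$ is at most $Cs^p$ if $m\ge2L$, and at most $L^C\e^p$ otherwise. Thus $\nu_nh_n^p\to0$, which is b) for $\Phi(\tau)=\tau^p$. Also $\nu_n\to0$ and $H_n\to0$.

\textbf{b) implies a).} Let $u_n$ satisfy \eqref{eq:bound}, and let $c_P$ and $w_n$ be given by Theorem \ref{thm:quant} a). Constants may now depend on the bound \eqref{eq:bound}. Take a partition of unity $\{\chi_P\}$ with $|\nabla\chi_P|\le C/H_n$, such that $\chi_P$ is supported in the concentric cube $\frac32P$ and equals $1$ on $\frac12P$. Fix a concentric cube $Q''$ strictly between $Q$ and $Q'$, and set $v_n:=\sum_Pc_P\chi_P$ on $Q''$.

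By \eqref{eq:coarse}, $\nabla v_n$ is bounded in $L^p(Q'')$. Moreover
\[
\sum_{P\subset Q}\int_{\frac12P}|v_n|\dd x\le C\e_n^d\sum_{\Cl_n\cap Q}(|u_n|+|w_n|)\le C,
\]
and these half cubes have total volume at least $c$. By the Poincar\'e inequality, $v_n$ is bounded in $W^{1,p}(Q'')$. Along a subsequence, $v_n\to u$ almost everywhere, with $u\in W^{1,p}$ if $p>1$ and $u\in BV$ if $p=1$.

Since $\Phi$ is admissible, the Sobolev, Trudinger or Morrey inequality (see \cite{Maz}) shows that the functions $\Phi(\lambda|v_n-v_k|)$ are uniformly integrable on $Q''$, for each $\lambda$. By Vitali's theorem and Fatou's lemma,
\begin{equation}\label{eq:vitali}
\int_{Q''}\Phi(\lambda|v_n-v_k|)\dd x\to0,\qquad\int_{Q''}\Phi(\lambda|u-v_k|)\dd x\to0\qquad\text{as }n,k\to\infty .
\end{equation}
Since $\Phi(\tau)/\tau^p$ is non-decreasing, \eqref{eq:rem} and b) give, for each $\lambda$,
\[
\e_n^d\sum_{\Cl_n\cap Q}\Phi(\lambda|w_n|)\le\frac{\Phi(C\lambda h_n)}{(Ch_n)^p}\ \e_n^d\sum_{\Cl_n\cap Q}|w_n|^p\le C\nu_n\Phi(C\lambda h_n)\to0 .
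\]
If $x\in\Cl_n\cap Q\cap P$ and $y\in\frac12P$, then
\[
|u_n(x)-v_k(x)|\le|w_n(x)|+|v_n(y)-v_k(y)|+CH_n\|\nabla v_k\|_\infty .
\]
Average in $y$, sum in $x$, and use $\e_n^d\#(\Cl_n\cap P)\le CH_n^d$. This yields
\[
\limsup_n\ \e_n^d\sum_{\Cl_n\cap Q}\Phi(\lambda|u_n-v_k|)\le C\limsup_n\int_{Q''}\Phi(3\lambda|v_n-v_k|)\dd x .
\]
By \eqref{eq:vitali}, Definition \ref{def:conv} is satisfied with $\varphi=v_k$ and $k$ large.

\textbf{a) implies b).} Suppose that $\nu_n\Phi(\lambda h_n)\ge\delta>0$ along a subsequence. Then $h_n\to\infty$ along it. Let $u_n:=2\lambda h_n\psi_n$, with $\psi_n$ from Theorem \ref{thm:quant} b). This sequence satisfies \eqref{eq:bound}, because $\nu_nh_n\le\nu_n+\nu_nh_n^p\to0$. For any $\varphi\in C(Q)$ and large $n$ in the subsequence, we have $|u_n-\varphi|\ge\lambda h_n$ on at least $c\sN_n$ points. Hence $\e_n^d\sum\Phi(|u_n-\varphi|)\ge c\delta$, and no further subsequence converges.

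\textbf{Uniform convergence.} Let $p>d$. If $h_n\to0$, then $\max|w_n|\to0$, and a subsequence of $v_n$ converges uniformly by Morrey's inequality. The corresponding $u_n$ converge uniformly to the same limit. Conversely, if $h_n\ge\delta$ along a subsequence, then $\psi_n$ satisfies \eqref{eq:bound} along it. A continuous uniform limit would exceed $1/2$ on some open subset of $Q$. That subset contains at least $c\e_n^{-d}$ points of $\Cl_n$, whereas the support of $\psi_n$ has $o(\e_n^{-d})$ points. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $h^p\asymp\sR\,m^{1+p/d}\e^{p-d}$. So $h$ and $\nu$ agree with $\e^{1-d/p}$ and $\e^d$ up to powers of $L$. If $p<d$, then $\log h\asymp L$ and
\[
\nu h^{p^*}\asymp\sN\big(\sR\,m^{1+p/d}\big)^{d/(d-p)}\ge c .
\]
This proves a), exponents $q<p$ being covered by H\"older's inequality. In the four regimes of b), the triple $(m,\sN,\sR)$ is comparable to
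\[
(1,L^{d'},L^{p-1}),\qquad(L,L,1),\qquad(L,1,1),\qquad(L,1,L^{-1})
\]
respectively. Hence $\nu\Phi(\lambda h)\asymp L^{a_*-a}$ for fixed $\lambda$. In c) we have $\nu=e^{-L+O(\log L)}$ and $h^2\asymp\sR m^2$. The latter is comparable to $L$ in the first and fourth regimes, and to $L^2$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whole}]
\textbf{Proof of a).} For an integer $k>m_c$, let $\pi_k$ be the intensity of those points of $\eta$ that lie in finite clusters when the mean degree is $k$. Every point joins the infinite cluster once the radius is large enough, so $\pi_k\to0$. By monotonicity and the ergodic theorem, almost surely
\[
\limsup_{\e\to0}\ \e^d\,\#\big((\eta_\e\setminus\Cl)\cap Q\big)\le\inf_k\pi_k=0 .
\]
By H\"older's inequality, the finite clusters contribute $o(1)$ to $\e_n^d\sum|u_n-\varphi|^q$ when $q<p$ and $\varphi\in C(Q)$. On $\Cl_n$ we apply Theorem \ref{thm:main} with $\Phi(\tau)=\tau^p$.

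\textbf{Proof of b).} Regard $m$ as a non-decreasing function $m(L)$. Then \eqref{eq:test} is equivalent to $\sum_je^{j-m(j)}<\infty$.

Suppose that the series converges. Then $m(j)\ge j+1$ for large $j$. If a finite cluster meets $Q$ for some $L\in[j,j+1]$, the same is true for the parameters $(m,L)=(m(j),j+1)$. For large $j$, by Proposition \ref{prop:geo} b), that cluster has diameter at most a constant $D$ in units of $s$. By Proposition \ref{prop:exp} b), such a cluster exists with probability at most $C(e^{j-m(j)}+e^{-cj})$. The Borel--Cantelli lemma gives $\eta_\e\cap Q\subset\Cl$ for all small $\e$, and Theorem \ref{thm:main} applies.

Suppose that the series diverges. It still diverges when restricted to those $j$ with $m(j)\le2j$. For such $j$ let $r_j\le Cj^{1/d}$ be defined by $\gamma\omega_dr_j^d=m(j)$. For large $j$, choose a cube of volume $ce^j$ whose $r_j$-neighbourhood lies in $Q_{e^{j/d}}\setminus Q_{e^{(j-1)/d}}$. Let $Y_j$ count the points of $\eta$ in this cube that have no other point within distance $r_j$. The $Y_j$ are independent, and $\EE Y_j\asymp e^{j-m(j)}$.

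Two balls of radius $r_j$ whose centres are more than $r_j$ apart cover a volume of at least $\frac32\omega_dr_j^d$. The Mecke formula therefore gives
\[
\EE Y_j^2\le\big(1+Cm(j)e^{-m(j)/2}\big)\EE Y_j+(\EE Y_j)^2 .
\]
Thus $\PP(Y_j>0)\ge(\EE Y_j)^2/\EE Y_j^2\ge c\min\{1,\EE Y_j\}$. By the second Borel--Cantelli lemma, almost surely there are $\e_n\to0$ such that $\eta_{\e_n}\cap Q$ contains an isolated point $x_n$. Let $u_n=\e_n^{-d/p}$ at $x_n$ and $u_n=0$ elsewhere. This sequence has zero energy and unit $L^p$ norm. For every $\varphi\in C(Q)$ we have $\liminf_n\e_n^d\sum|u_n-\varphi|^p\ge1$, so no subsequence converges in $L^p$.
\end{proof}

\end{document}
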